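# A short proof, with the sharp constant, of risk dominance in multiple regression with structural changes

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we revisit the theorem of Chen and Nkurunziza on the risk dominance of Stein rules in regression with unknown change-points. For their weight matrices, the restricted estimator cancels from the loss at every sample size. The risk comparison then takes one integration by parts and one reflection. The proof also shows that the published statement is false: its constant $(k+2)/4$ must be $(k+2)/2$. With this correction the condition is necessary and sufficient, and the other conditions on the weight matrix are superfluous. We also prove the underlying limit theorem and give an explicit counterexample to the published constant.

*Keywords:* ADR; change-points; mixingale; restricted estimator; shrinkage estimators; Stein's identity

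## 1. Introduction

In this paper, we consider a linear regression whose coefficients change at unknown dates and are suspected to satisfy $k$ linear restrictions. Least squares in this model was studied by Bai and Perron [1] and, under restrictions, by Perron and Qu [14]. Chen and Nkurunziza [4] combined the unrestricted estimator (UE) $\hat\delta$ and the restricted estimator (RE) $\tilde\delta$ in the manner of James and Stein [7]. Their main result, Corollary 4.2, gives conditions on a weight matrix $W$ under which the Stein rule $\hat\delta^s$ and its positive part $\hat\delta^{s+}$ are asserted to satisfy

$$\operatorname{ADR}(\hat\delta^{s+})\le \operatorname{ADR}(\hat\delta^{s})\le \operatorname{ADR}(\hat\delta) \tag{1.1}$$

under all local alternatives. Here ADR is the asymptotic distributional risk. Their argument uses the joint limit law of the UE and RE, three extensions of the identities in Judge and Bock [9], and an expansion of each risk in noncentral chi-square moments.

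A shorter route to such comparisons is the integration by parts of Stein [16], which a referee of [4] suggested (see Section 6 there). Hansen [6] follows it for a related estimator, starting from the joint limit of a UE and an RE. For other combinations of two estimators, see Nkurunziza [13] and Jing *et al.* [8]. For a normal mean, the relevant bound on the shrinkage constant goes back to Bock [3], and the positive-part argument to Baranchik [2]; Tan [17] reviews both. We reprove these Gaussian facts and claim no novelty for them. Our contribution has two parts.

First, we remove the RE from the problem before taking any limit. The loss used in [4] depends on an estimator only through its image under the restriction matrix, and for the RE this image is a constant. Hence the proof needs no joint limit law, no property of the restricted change-point estimates, no singular normal distribution and no chi-square identity.

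Second, we determine exactly when (1.1) holds. **Corollary 4.2 of [4] is false as printed, so we prove a corrected statement.** The first inequality holds for every weight matrix in the class of [4]. The second holds if and only if the published condition is satisfied with $(k+2)/2$ in place of $(k+2)/4$. We also make explicit one hypothesis that [4] uses tacitly, namely that estimating the dates has no first-order effect on the UE. We prove it under primitive conditions and show that it does not follow from the other assumptions.

Section 2 sets out the model, and Section 3 states the limit theorems. Section 4 contains the dominance theorem and its proof. Section 5 gives two counterexamples, and Section 6 concludes. The Appendix proves the limit theorems and recovers the risk identities of [4].

## 2. Statistical model and assumptions

### 2.1. The model

Let $0=T_0^0<T_1^0<\dots<T_{m+1}^0=T$, with $m$ known. In the $p$th regime $T^0_{p-1}<t\le T_p^0$, we observe $y_t=z_t'\delta_p^0+u_t$ with $z_t\in\mathbb R^q$. In matrix form,

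$$Y=\bar Z^0\delta^0+u,$$

where $\bar Z^0$ is block diagonal with rows $\bar z_t'$. Let $R$ be a known $k\times(m+1)q$ matrix of rank $k$, and let $r$ be a known vector. The UE minimizes the sum of squared residuals over coefficients and partitions. The RE does so subject to $R\delta=r$. We work under the local alternatives

$$R\delta^0=r+\mu/\sqrt T,\qquad \mu\in\mathbb R^k. \tag{2.1}$$

### 2.2. Regularity conditions

We write $|\cdot|$ for the Euclidean norm of a vector or the length of an interval, and $\|\cdot\|_s$ for the $L^s$ norm. Set $\xi_t=T^{-1/2}\bar z_tu_t$ and $G_I=\sum_{t\in I}z_tz_t'$. The following are the parts of the assumptions of [4] that we use, written with a single time index.

**Assumptions.**

- $(\mathcal A_1)$ $T^{-1}\bar Z^{0\prime}\bar Z^0\to\Gamma$ in probability, with $\Gamma$ nonrandom and positive definite. For some $\kappa>0$ and $L_0$, we have $G_I\succeq\kappa|I|I_q$ for all intervals $I$ adjacent to a true change-point with $|I|>L_0$. It suffices that suitable $\kappa,L_0$ make the probability of this arbitrarily close to one.
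- $(\mathcal A_2)$ The Gram matrices defining the estimators are invertible.
- $(\mathcal A_3)$ $T_p^0=[T\lambda_p]$, where $0<\lambda_1<\dots<\lambda_m<1$.
- $(\mathcal A_4)$ Only partitions whose segments are longer than $\tau T$ are considered, for a fixed $\tau>0$.
- $(\mathcal A_5)$ For a filtration $(\mathcal F_t)_{t\in\mathbb Z}$, constants $c_t$ depending on $T$, and $\zeta(j)=O(j^{-1/2-\varepsilon})$ with $\varepsilon>0$,
$$\|\mathrm E(\xi_t|\mathcal F_{t-j})\|_2\le c_t\zeta(j),\qquad \|\xi_t-\mathrm E(\xi_t|\mathcal F_{t+j})\|_2\le c_t\zeta(j+1),\qquad j\ge0.$$
- $(\mathcal A_6)$ The array $|\xi_t|^2/c_t^2$ is uniformly integrable. Regime $p$ is cut into $r_p$ consecutive blocks of length $b_p=o(T)$ and a shorter remainder. Let $M_{p,i}$ be the largest $c_t$ in its $i$th block, and let $r_*=\min_p r_p$. Then
$$\max_{t\text{ in regime }p}c_t^2=o(b_p^{-1}),\qquad \sum_{i\le r_p}M_{p,i}^2=O(b_p^{-1}),\qquad \sum_{r_*<i\le r_p}M_{p,i}^2=o(b_p^{-1}).$$
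Let $I_{p,i}$ be that block without its first $l_p$ points, where $l_p\to\infty$ and $l_p/b_p\to0$. With $V_{p,i}=\sum_{t\in I_{p,i}}\xi_t$,
$$\sum_{i\le r_*}\Big(\sum_pV_{p,i}\Big)\Big(\sum_pV_{p,i}\Big)'\to\Omega \tag{2.2}$$
in probability, with $\Omega$ nonrandom and positive definite.

Proposition B.1 of [4] passes from the true dates to the estimated dates without comment. We record this step as a hypothesis.

- $(\mathcal A_7)$ The UE differs by $o_p(T^{-1/2})$ from the UE computed at the true dates.

## 3. The asymptotic distribution of the UE and RE

Let $\Sigma=\Gamma^{-1}\Omega\Gamma^{-1}$, $V=R\Sigma R'$ and $J_0=\Gamma^{-1}R'(R\Gamma^{-1}R')^{-1}$, so that $RJ_0=I_k$. As in [4], let

$$\Lambda_{11}=J_0VJ_0',\qquad \Lambda_{12}=J_0R\Sigma(I-R'J_0').$$

**Lemma 3.1.** *Under $(\mathcal A_1)$–$(\mathcal A_6)$, $T^{-1/2}\bar Z^{0\prime}u\xrightarrow{d}\mathcal N(0,\Omega)$. If $(\mathcal A_7)$ also holds, then $\sqrt T(\hat\delta-\delta^0)\xrightarrow{d}e\sim\mathcal N(0,\Sigma)$.*

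**Proposition 3.1.** *Assume $(\mathcal A_1)$–$(\mathcal A_6)$, (2.1) and the following.*

1. *The vector $\delta^0$ is bounded, the jumps $|\delta^0_{p+1}-\delta_p^0|$ are bounded away from zero, and the true partition is allowed by $(\mathcal A_4)$.*
2. *With probability tending to one, $G_I\succeq\kappa|I|I_q$ for all intervals with $|I|>\tau T$.*
3. *$\max_t\mathrm E|z_t|^2=O(1)$ and $\max_tc_t=O(T^{-1/2})$.*

*Then $(\mathcal A_7)$ holds, and so does its analogue for the RE.*

Both results are proved in Appendix B.

**Remark 3.1.** At the true dates, $\tilde\delta=\hat\delta-J_T(R\hat\delta-r)$ with $J_T\to J_0$ in probability. Thus, if $(\mathcal A_7)$ holds for both estimators, their normalized errors converge jointly to $(e,\ e-J_0(Re+\mu))$. This is Lemma 3.2 of [4]. The dominance theorem below does not use it.

## 4. Shrinkage estimators and their risk dominance

Let $A=R'V^{-1}R$ and $\hat A=R'\hat V^{-1}R$, where $\hat V$ is consistent for $V$. For a function $h$ on $(0,\infty)$ with finitely many discontinuities, define

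$$\hat\beta(h)=\tilde\delta+h(\psi_T)(\hat\delta-\tilde\delta),\qquad \psi_T=T(\hat\delta-\tilde\delta)'\hat A(\hat\delta-\tilde\delta).$$

The choice $h=1$ gives the UE. The choices $h(x)=1-a/x$ and $h(x)=(1-a/x)_+$ give $\hat\delta^s$ and $\hat\delta^{s+}$. In [4], $a=k-2$, and the three estimators coincide when $k=2$. We take $k\ge3$ and allow any $a>0$.

The ADR of an estimator $d$ is the mean of the limit law of $T(d-\delta^0)'W(d-\delta^0)$. If $\sqrt T(d-\delta^0)\xrightarrow{d}\rho$, it equals $\mathrm E(\rho'W\rho)$, which is the definition in [4]. We keep the standing assumption made before Lemma 4.1 of that paper:

$$W=A^{1/2}W^*A^{1/2},\qquad W^*\text{ symmetric and nonnegative definite}. \tag{4.1}$$

**Lemma 4.1.** *Assume $(\mathcal A_1)$–$(\mathcal A_7)$, (2.1) and (4.1). There are an invertible matrix $N$ and numbers $w_1\ge\dots\ge w_k\ge0$, not depending on $\mu$ or $h$, such that*

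$$\operatorname{ADR}(\hat\beta(h))=\sum_{i=1}^kw_i\,\mathrm E\big(h(|X|^2)X_i-\theta_i\big)^2,\qquad X\sim\mathcal N_k(\theta,I_k),\quad\theta=N\mu. \tag{4.2}$$

*The nonzero $w_i$ are the nonzero eigenvalues of $W\Lambda_{11}$.*

**Proof.** By (4.1), $W$ vanishes on $\ker R$, so $W=R'W_0R$ with $W_0\succeq0$. Write $V^{1/2}W_0V^{1/2}=O'BO$, with $O$ orthogonal and $B=\operatorname{diag}(w_1,\dots,w_k)$. Put $N=OV^{-1/2}$ and $H=NR$. Then

$$W=H'BH,\qquad A=H'H,\qquad H\Sigma H'=H\Lambda_{11}H'=NVN'=I_k. \tag{4.3}$$

In particular, $W\Lambda_{11}$ has the same nonzero eigenvalues as $BH\Lambda_{11}H'=B$.

Let $X_T=\sqrt T\,N(R\hat\delta-r)$. Since $R\tilde\delta=r$, we have the exact identities

$$\sqrt T\,H(\hat\beta(h)-\delta^0)=h(\psi_T)X_T-\theta,\qquad \psi_T=X_T'(N\hat VN')^{-1}X_T.$$

By Lemma 3.1, $(X_T,\psi_T)\xrightarrow{d}(X,|X|^2)$. The continuous mapping theorem gives (4.2). ∎

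Write $\operatorname{Ch}_{\max}$ and $\operatorname{Ch}_{\min}$ for the largest and smallest eigenvalues.

**Theorem 4.1.** *Under the conditions of Lemma 4.1, let $k\ge3$ and $a>0$.*

*(i) $\operatorname{ADR}(\hat\delta^{s+})\le\operatorname{ADR}(\hat\delta^s)$ for every $\mu$.*

*(ii) $\operatorname{ADR}(\hat\delta^s)\le\operatorname{ADR}(\hat\delta)$ for every $\mu$ if and only if*

$$\operatorname{trace}(W\Lambda_{11})\ge\frac{a+4}{2}\operatorname{Ch}_{\max}(W\Lambda_{11}). \tag{4.4}$$

**Proof.** Since $k\ge3$, we have $\mathrm E|X|^{-2}<\infty$, so all the expectations below are finite.

(i) Write $h=1-a/|X|^2=h_+-h_-$. Then

$$(hX_i-\theta_i)^2-(h_+X_i-\theta_i)^2=h_-^2X_i^2+2h_-\theta_iX_i.$$

The reflection $x_i\mapsto-x_i$ preserves $h_-$ and changes the sign of $\theta_ix_i$. Of two reflected points, the one with $\theta_ix_i>0$ has the larger density. Hence $\mathrm E(h_-\theta_iX_i)\ge0$, and (i) follows from (4.2).

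(ii) Integration by parts in $x_i$, with the other coordinates fixed and not all zero, gives

$$\mathrm E\frac{(X_i-\theta_i)X_i}{|X|^2}=\mathrm E\Big(\frac1{|X|^2}-\frac{2X_i^2}{|X|^4}\Big).$$

Expanding the square in (4.2), we obtain

$$\operatorname{ADR}(\hat\delta^s)-\operatorname{ADR}(\hat\delta)=a\sum_{i=1}^k\Big((a+4)w_i-2\sum_{j=1}^kw_j\Big)\,\mathrm E\frac{X_i^2}{|X|^4}. \tag{4.5}$$

Condition (4.4) says that every coefficient in this sum is nonpositive, so it is sufficient.

For necessity, take $\theta=(t,0,\dots,0)'$ with $t\to\infty$. Then $t^2\mathrm E(X_i^2/|X|^4)$ tends to $1$ for $i=1$ and to $0$ otherwise. Indeed, bounded convergence applies on $\{|X|\ge t/2\}$, and the complement contributes $O(t^ke^{-t^2/8})$. If (4.4) fails, the first coefficient is positive, and hence so is (4.5) for large $t$. ∎

We now compare this with the published statement. Let $\Pi^*$ be the symmetric part of

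$$\Pi_0=A^{1/2}\Big(\Lambda_{11}+\frac{4}{k+2}\Lambda_{12}\Big)W\Lambda_{11}A^{1/2}.$$

The hypotheses of Corollary 4.2 in [4] are

$$\begin{gathered}\operatorname{trace}(W\Lambda_{12})\le0,\qquad-\operatorname{Ch}_{\min}(W\Lambda_{11})\le\operatorname{Ch}_{\min}(W\Lambda_{12}),\\ \operatorname{trace}\big(W(\Lambda_{11}+\Lambda_{12})\big)\ge\max\Big\{-\operatorname{trace}(W\Lambda_{12}),\ \frac{k+2}{4}\operatorname{Ch}_{\max}(\Pi^*)\Big\}.\end{gathered} \tag{4.6}$$

**Corollary 4.1.** *Under the conditions of Theorem 4.1, let $a=k-2$. Then (4.6) is equivalent to the single inequality*

$$\operatorname{trace}(W\Lambda_{11})\ge\frac{k+2}4\operatorname{Ch}_{\max}(W\Lambda_{11}).$$

*The chain (1.1) holds for every $\mu$ if and only if (4.6) holds with $(k+2)/2$ in place of $(k+2)/4$.*

**Proof.** Since $RJ_0=I_k$, we have $\Lambda_{12}R'=0$, and so $\Lambda_{12}W=0$. Thus $(W\Lambda_{12})^2=0$, and the trace and all eigenvalues of $W\Lambda_{12}$ vanish. Further, $\Pi^*=A^{1/2}\Lambda_{11}W\Lambda_{11}A^{1/2}$, which by (4.3) has the same nonzero eigenvalues as $B$. Now apply Theorem 4.1. ∎

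**Remark 4.1.** The error in [4] lies in the first display of the proof of Corollary 4.2, where $4\Delta C_1$ should be $2\Delta C_1$. With their $\Delta=|\theta|^2$, the recursion needed at that step is

$$\mathrm E\chi_{k+2}^{-2}(\Delta)=(k-2)\mathrm E\chi_{k+2}^{-4}(\Delta)+\Delta\,\mathrm E\chi_{k+4}^{-4}(\Delta).$$

Consequently, the classical condition with $(k+2)/2$, quoted in Remark 4.1 of [4] from Saleh [15], cannot be relaxed. Under (4.6) as printed, Theorem 4.1 still gives (1.1) when $k\ge7$ and $0<a\le(k-6)/2$.

**Remark 4.2.** The corrected constant is also exact for the second inequality of (1.1) when (4.1) is dropped. Assume the joint limit of Remark 3.1, let $W\succeq0$ be arbitrary, and let $a=k-2$. Put

$$X=V^{-1/2}(Re+\mu),\quad \theta=V^{-1/2}\mu,\quad K=J_0V^{1/2},\quad L=\Sigma R'V^{-1/2},\quad C=L'WK.$$

The limiting error of $\hat\delta^s$ is $e-aKX/|X|^2$, and $\mathrm E(e|X)=L(X-\theta)$. The same integration by parts gives the risk difference

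$$a\,\mathrm E\frac{X'\{M-2\operatorname{trace}(C)I_k\}X}{|X|^4},\qquad M=(k-2)K'WK+2(C+C').$$

As before, this is nonpositive for all $\mu$ exactly when $M\preceq2\operatorname{trace}(C)I_k$. Taking traces shows that this inequality forces $\operatorname{trace}(C)\ge0$.

Now $\Lambda_{11}=KK'$ and $\Lambda_{11}+\Lambda_{12}=KL'$. Hence $(k+2)\Pi^*=(A^{1/2}K)M(A^{1/2}K)'$, where $A^{1/2}K$ has orthonormal columns. The exact condition is therefore

$$\operatorname{trace}\big(W(\Lambda_{11}+\Lambda_{12})\big)\ge\frac{k+2}2\operatorname{Ch}_{\max}(\Pi^*).$$

## 5. Illustrative examples

### 5.1. Failure of the published constant

Take $q=1$, $z_t=1$, $m=3$, $\lambda_p=p/4$, $\tau<1/4$ and independent $\mathcal N(0,1/4)$ errors. Let $R=I_4$ and $r=(0,1,0,1)'$. The hypotheses of Proposition 3.1 hold with $c_t=T^{-1/2}$, $b_p=[T^{1/2}]$ and $l_p=[T^{1/4}]$. Here $\Sigma=A=\Lambda_{11}=I_4$ and $\Lambda_{12}=0$.

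The matrix $W=\operatorname{diag}(1,1,0,0)$ satisfies (4.1) and (4.6), since $2\ge6/4$. It violates (4.4) for $a=k-2=2$, since $2<3$. Hence (1.1) fails.

For an explicit value, take $\mu=(\sqrt6,0,0,0)'$ and let $\nu$ be Poisson with mean $3$. Then (4.5) and identity (C.1) below give

$$\operatorname{ADR}(\hat\delta^s)-\operatorname{ADR}(\hat\delta)=24\,\mathrm E\chi_8^{-4}(6)-8\,\mathrm E\chi_6^{-4}(6)=2\,\mathrm E\frac{\nu-1}{(\nu+1)(\nu+2)}=2e^{-3}>0.$$

### 5.2. The need for a condition on the estimated dates

Take $q=m=1$, $z_t=1$, $\delta^0=(0,1)'$, $\tau<1/2$, $T$ even and $T_1^0=T/2$. Let $n=[T^{1/4}]$. Let the $u_t$ be independent $\mathcal N(0,T/n)$ in the window $-n<t-T/2\le n$, and zero elsewhere. Then $(\mathcal A_1)$–$(\mathcal A_6)$ hold with $b_p=[n^{1/2}]$, $l_p=[n^{1/4}]$ and $\Omega=I_2$, taking $c_t=n^{-1/2}$ in the window and $c_t=1/T$ elsewhere.

Step 1 of the proof of Proposition 3.1 still applies, so $\hat T_1-T/2=O_p(\sqrt T)$. Put $U_t=\sum_{s\le t}u_s$. Uniformly for $t-T/2=O(\sqrt T)$, the residual sum of squares at date $t$ is

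$$u'u+|t-T/2|+2(U_t-U_{T/2})+O_p(1).$$

The last term comes from refitting the two means. Comparison with a minimizer of $U_t$ within distance $n$ of $T/2$ gives $\hat T_1-T/2=O_p(n)$ and $U_{\hat T_1}=\min_tU_t+O_p(n)$. Therefore

$$\sqrt T\,\hat\delta_1=2T^{-1/2}\min_tU_t+o_p(1)\le o_p(1).$$

This rules out a centred nondegenerate normal limit. Thus the Gaussian limit on which the risk formulas of [4] rest does not follow from $(\mathcal A_1)$–$(\mathcal A_6)$ alone.

## 6. Conclusion

For the weight matrices (4.1), the shrinkage problem with change-points reduces to the estimation of a $k$-dimensional normal mean under a diagonal loss. The correlation between the RE and the shrinking factor plays no role. The positive-part rule is always at least as good as the Stein rule, and the Stein rule is uniformly at least as good as the UE exactly under (4.4).

## Appendix A. A maximal inequality

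The decomposition below is due to McLeish [11]. In Appendices A and B, $K$ denotes constants depending only on $\zeta$ and the dimension. Put

$$P_s=\mathrm E(\cdot|\mathcal F_s)-\mathrm E(\cdot|\mathcal F_{s-1}),\qquad \xi_t^{(n)}=\sum_{|j|<n}P_{t+j}\xi_t.$$

For a nonrandom set $I$ of dates and a random sequence $x=(x_t)$, let

$$v_I^2=\sum_{t\in I}c_t^2,\qquad \|x\|_I=\Big\|\max_s\Big|\sum_{t\in I,\,t\le s}x_t\Big|\Big\|_2.$$

**Lemma A.1.** *Under $(\mathcal A_5)$, $\|\xi-\xi^{(n)}\|_I\le Kn^{-\varepsilon}v_I$ for all $n\ge1$, and $\|\xi\|_I\le Kv_I$.*

**Proof.** By $(\mathcal A_5)$, $\xi_t=\sum_jP_{t+j}\xi_t$ is an orthogonal expansion in $L^2$, and

$$\sum_{|j|\ge n}\|P_{t+j}\xi_t\|_2^2\le2c_t^2\zeta(n)^2.$$

For fixed $j$, the terms $P_{t+j}\xi_t$ are martingale differences in $t$. The inequalities of Doob and Cauchy–Schwarz give

$$\sum_{n\le|j|<2n}\|(P_{t+j}\xi_t)_t\|_I\le4\sqrt n\,\zeta(n)v_I.$$

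Summing this over $n,2n,4n,\dots$ proves the first bound. For the second, take $n=1$ and add the term $j=0$, using $\|\xi_t\|_2\le c_t(\zeta(0)+\zeta(1))$. ∎

## Appendix B. Asymptotic normality of the estimators

We use the martingale central limit theorem of McLeish [10], Theorem 2.3, together with the Cramér–Wold device. It gives the following statement. If a martingale difference array satisfies $\|\max_i|D_i|\|_2\to0$ and $\sum_iD_iD_i'\to\Omega$ in probability, with $\Omega$ nonrandom and positive definite, then $\sum_iD_i\xrightarrow{d}\mathcal N(0,\Omega)$. The blocking below follows de Jong [5], and the truncation follows McLeish [12].

**Proof of Lemma 3.1.** Let $I$ range over the blocks $I_{p,i}$ with $i\le r_*$, and write $V_I=V_{p,i}$. By $(\mathcal A_6)$, $\sum_tc_t^2=O(1)$ and $\max_Iv_I\to0$, while the sum of $c_t^2$ outside these blocks tends to zero.

Take $n=[\min_pl_p/2]$ and $D_I=\sum_{t\in I}\xi_t^{(n)}$. The blocks are separated by at least $2n$ dates, so the $D_I$, in time order, are martingale differences. Lemma A.1 gives

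$$\Big\|\sum_t\xi_t-\sum_ID_I\Big\|_2\to0,\qquad\sum_I\|V_I-D_I\|_2^2\to0,\qquad\sum_I\|D_I\|_2^2=O(1). \tag{B.1}$$

*Step 1: the largest increment.* Fix $J$ and $M$, and put $\xi_t^*=\xi_t\mathbf 1\{|\xi_t|\le Mc_t\}$. Uniform integrability gives $\|\xi_t-\xi_t^*\|_2\le\eta_Mc_t$, where $\eta_M\to0$ as $M\to\infty$. Let

$$V_I^*=\sum_{|j|<J}\sum_{t\in I}P_{t+j}\xi_t^*.$$

Each inner sum is a martingale with increments bounded by $2Mc_t$, so Burkholder's inequality gives $\|V_I^*\|_4\le KJMv_I$. Lemma A.1 and orthogonality give $\|V_I-V_I^*\|_2\le(KJ^{-\varepsilon}+2J\eta_M)v_I$. Hence

$$\big\|\max_I|V_I|\big\|_2\le KJM\Big(\sum_Iv_I^4\Big)^{1/4}+(KJ^{-\varepsilon}+2J\eta_M)\Big(\sum_Iv_I^2\Big)^{1/2}.$$

Let $T$, then $M$, then $J$ tend to infinity. Together with (B.1), this yields $\|\max_I|D_I|\|_2\to0$.

*Step 2: the quadratic variation.* By (B.1) and Cauchy–Schwarz, (2.2) holds with $D_{p,i}$ in place of $V_{p,i}$. For $p<p'$ and $\eta>0$, the matrices

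$$\mathbf 1\{|D_{p,i}|\le\eta\}\,D_{p,i}D_{p',i}'$$

are martingale differences in $i$, so their sum has $L^2$ norm $O(\eta)$. By Step 1, all the indicators equal one with probability tending to one. Since $\eta$ is arbitrary, the cross terms in (2.2) vanish in probability, and $\sum_ID_ID_I'\to\Omega$.

The martingale central limit theorem and (B.1) now give the first assertion. At the true dates, the error of the UE is $(\bar Z^{0\prime}\bar Z^0)^{-1}\bar Z^{0\prime}u$. The second assertion follows from $(\mathcal A_1)$ and $(\mathcal A_7)$. ∎

Sharper rates for the estimated dates are obtained, under other conditions, in [1] and [14]. A crude rate is enough here.

**Proof of Proposition 3.1.** Let $\delta^*$ be the UE or the RE, with fitted dates $T_p^*$. Call a nonempty intersection $I$ of a fitted segment $i$ and a true regime $p$ a *cell*. There are at most $2m+1$ cells. Put $d_I=\delta_i^*-\delta_p^0$ and $S_I=\sum_{t\in I}z_tu_t$. Lemma A.1 gives $\max_I|S_I|=O_p(\sqrt T)$.

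The true partition with coefficient $\delta^0-J_0\mu/\sqrt T$ is feasible for both problems, and its residual sum of squares is $u'u+O_p(1)$. Therefore

$$\sum_I\big(d_I'G_Id_I-2d_I'S_I\big)\le O_p(1). \tag{B.2}$$

Each cell is a whole fitted segment or is adjacent to a true change-point. We may thus work on an event of probability arbitrarily close to one on which $G_I\succeq\kappa|I|I_q$ for every cell longer than $L_0$.

*Step 1: a first rate.* Let $D=\max_I|d_I|$. The fitted segment where this maximum occurs contains a cell longer than $\tau T/(m+1)$. On that cell $|d_I|\ge D-O(1)$, because $\delta^0$ is bounded. Hence (B.2) gives

$$T\,(D-O(1))_+^2\le O_p(\sqrt T)\,D+O_p(1),$$

so $D=O_p(1)$. Using (B.2) again, every cell satisfies

$$|I|\,|d_I|^2=O_p(\sqrt T). \tag{B.3}$$

Suppose that $T_p^0$ is not a fitted date. The vectors $d_I$ on its two sides differ by the true jump, so one of these two cells has length $O_p(\sqrt T)$. That cell is too short to be a regime, so its other endpoint is a fitted date. There are $m$ dates of each kind, and the true ones are a distance of order $T$ apart. It follows that $T_p^*-T_p^0=O_p(\sqrt T)$ for every $p$. Condition 3 has not been used so far.

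*Step 2: an improved rate.* There are now $m+1$ long cells, of length of order $T$, on which $d_I=o_p(1)$ by (B.3). The remaining short cells lie between $T_p^*$ and $T_p^0$. On them, $|d_I|$ is the size of a true jump plus $o_p(1)$.

Apply Lemma A.1 to the windows $|t-T_p^0|\le M\sqrt T$, with $M$ fixed and large. By condition 3, $S_I=O_p(T^{1/4})$ on the short cells. Each long cell contributes at least $-S_I'G_I^{-1}S_I=O_p(1)$ to (B.2). Hence the short cells have length $O_p(T^{1/4})$. Markov's inequality on windows of length $MT^{1/4}$ then gives $G_I=O_p(T^{1/4})$ on these cells.

Consequently, replacing the true partition by the fitted one changes $\bar Z'\bar Z/T$ and $\bar Z'Y/T$ by $O_p(T^{-3/4})$. The first matrix tends to $\Gamma$, and the second is bounded in probability. Both estimators are smooth functions of this pair wherever its first member is positive definite. They therefore change by $O_p(T^{-3/4})=o_p(T^{-1/2})$. ∎

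## Appendix C. The risk identities

Theorem 4.1 does not need the identities of [4], but they too have short proofs. Let $X\sim\mathcal N_k(\theta,I_k)$, $\Delta=|\theta|^2$ and $F_j=\mathrm Ef(\chi_j^2(\Delta))$, with $f$ Borel measurable. The classical identities of Judge and Bock [9] are

$$\mathrm E[f(|X|^2)X]=F_{k+2}\theta,\qquad\mathrm E[f(|X|^2)XX']=F_{k+2}I_k+F_{k+4}\theta\theta'. \tag{C.1}$$

To prove them, first let $f$ be bounded. The Poisson mixture representation gives $2\,dF_j/d\Delta=F_{j+2}-F_j$. Thus the operator $\theta_i+\partial/\partial\theta_i$ sends $F_j$ to $\theta_iF_{j+2}$. The same operator multiplies the normal density by $x_i$. Applying such operators once and twice to $F_k=\mathrm Ef(|X|^2)$ gives (C.1). Truncation extends this to every $f$ for which the expectations exist.

**Proposition C.1.** *Let $U\sim\mathcal N(\gamma,S)$, where $S$ has rank $k$. Let $A$ be symmetric with $SAS=S$ and $SA\gamma=\gamma$, and put $\Delta=\gamma'A\gamma$. Let $U_2$ be jointly normal with $U$, with mean $-\gamma$ and $\operatorname{Cov}(U,U_2)=S_{12}$. For any square matrix $W$ of matching size, whenever the expectations exist,*

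$$\begin{aligned}\mathrm E[f(U'AU)WU]&=F_{k+2}W\gamma,\\ \mathrm E[f(U'AU)U'WU]&=F_{k+2}\operatorname{trace}(WS)+F_{k+4}\gamma'W\gamma,\\ \mathrm E[f(U'AU)U_2'WU]&=F_{k+2}\{\operatorname{trace}(S_{12}WSA)-\gamma'W\gamma\}+(F_{k+4}-F_{k+2})\gamma'AS_{12}W\gamma.\end{aligned}$$

**Proof.** Write $S=QQ'$, with $Q$ of full column rank $k$. The hypotheses give $Q'AQ=I_k$ and $\gamma=Q\theta$ for some $\theta$. Hence $U=QX$ with $X\sim\mathcal N_k(\theta,I_k)$, and $U'AU=|X|^2$. The first two formulas follow from (C.1). The third follows from them on substituting $\mathrm E(U_2|U)=-\gamma+S_{12}'A(U-\gamma)$. ∎

These are Theorems C.1–C.3 of [4], with no restriction on $W$. Finally, (4.2) and (C.1) give, with $\mu_1=-J_0\mu$,

$$\operatorname{ADR}(\hat\beta(h))=\operatorname{trace}(W\Lambda_{11})\,\mathrm Eh^2(\chi^2_{k+2}(\Delta))+\mu_1'W\mu_1\big\{1-2\mathrm Eh(\chi^2_{k+2}(\Delta))+\mathrm Eh^2(\chi^2_{k+4}(\Delta))\big\}.$$

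This is Lemma 4.1 of [4], whose terms containing $\Lambda_{12}$ vanish because $\Lambda_{12}W=0$.
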